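# Two Dwell Times Can Make Approximate LTL Synthesis Undecidable for Stable Impulsive Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic models of incrementally stable impulsive systems have been constructed when the time between impulses ranges over finitely many multiples of the sampling period. We ask whether approximate synthesis remains possible for an arbitrary finite set of dwell times. It does not. For a fixed scalar, exponentially contracting storage-delivery process, LTL synthesis is undecidable even with a fixed margin on the sampled state. Two cubic irrational dwell times suffice if the first impulse has an arbitrary phase, and three suffice if it occurs at time zero. We also prove decidability for bounded, computable systems that satisfy the usual dwell-time stability condition and have finitely many inputs and algebraic timing bounds of at least one period. It holds if the dwell times are finite in number and are rational combinations of the period and one other number, or if they form finitely many intervals of positive length.

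## 1. Introduction

Symbolic models reduce the control of a continuous system to a game on a finite graph [1]. If the finite model is approximately bisimilar to the system, solving the game gives a two-sided guarantee. One obtains either a controller for a given linear temporal logic (LTL) formula, or a proof that no controller enforces it with a prescribed margin on the state.

Models of arbitrary precision exist for incrementally stable control systems [2] and switched systems [3]. Without stability, synthesis is decidable up to a disturbance added to the dynamics [4]. For impulsive systems, Swikir, Girard and Zamani [5] constructed complete symbolic models from an incremental Lyapunov function and a dwell-time inequality. Their construction was extended to networks in [6, 7].

The class considered in [5] is introduced as the one whose inter-impulse times belong to a finite set. The set actually used there, and in [6, 7], is $\{p_1\tau,\dots,p_2\tau\}$, where $\tau$ is the sampling period. The stability condition, however, involves only the smallest and the largest dwell time, and it makes sense for any set. We therefore ask: *do this condition and a finite set of dwell times suffice for approximate synthesis, by any method?*

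Our main result, Theorem 12, gives a negative answer for a scalar instance of the storage-delivery model of [5]. The plant, the dwell times, the atomic propositions and the margin are all fixed, and only the formula varies. We need two dwell times if the phase of the first impulse is arbitrary, and three if it is zero. They can be taken arbitrarily close to multiples of the period. It follows that no computable sequence of sound finite abstractions of this plant is complete up to the margin.

Two positive results show that the example is minimal in several respects. Both assume the stability condition of [5], bounded computable dynamics, finitely many inputs, and algebraic timing bounds of at least one period. First, synthesis is decidable if the dwell times form finitely many intervals of positive length, and a finite symbolic model adapted to the formula can then be computed (Theorem 7). Second, it is decidable for finitely many dwell times in $\tau(\mathbb Q+\mathbb Q\omega)$, for a single number $\omega$ (Theorem 8). Thus one dwell time is not enough for undecidability, and neither are dwell times from one quadratic field.

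The closest negative results concern timed automata with algebraic constants [8], parametric timed automata without equality guards [9], and two-dimensional robot games [10]. In those models, exact comparisons of clocks or counters are built in. Here the formula sees only a perturbed, contracting output. The main step is to recover from this output an exact test for the phase of an impulse. For this we use self-similar interval translation maps, due to Boshernitzan and Kornfeld [11] and Bruin and Troubetzkoy [12]. Checking a computation table by a claim-and-challenge game is a standard device; see [13]. Theorem 7 is in the spirit of the relaxation of punctuality in [14], and Theorem 8 rests on a theorem of Semënov [15].

## 2. Notation and Preliminaries

### 2.1. Notation

We write $\mathbb N=\{0,1,\dots\}$, $\|\cdot\|$ for the infinity norm, and $e_1,e_2$ for the unit vectors of $\mathbb Z^2$. The *phase* of a time $t$ is $\operatorname{fr}(t)=t-\lfloor t\rfloor$. Sums and differences of sets of reals are taken elementwise. Time is scaled so that $\tau=1$, and *period* $k$ is the interval $[k,k+1)$.

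We use the standard effective translations of LTL and monadic second-order (MSO) formulas into deterministic parity automata [16]. A sequence of priorities is accepting if the largest one occurring infinitely often is even.

### 2.2. Nonlinear Impulsive Systems

**Definition 1.** An impulsive system $\Sigma$ has a finite input set $\mathbb U$, an initial state $x_0\in\mathbb R^n$, a nonempty compact set $D\subset[1,\infty)$ of dwell times, and a set $\Theta$ of initial phases. The set $\Theta$ is either $\{0\}$ (*synchronous start*) or $[0,1)$ (*free start*). The environment chooses impulse times with $t_0\in\Theta$ and $t_{j+1}-t_j\in D$. The state obeys

$$
\dot{\mathbf x}(t)=f(\mathbf x(t),\nu(t))\quad (t\notin\{t_j\}_{j\in\mathbb N}),\qquad
\mathbf x(t_j)=g(\mathbf x(t_j^-),\nu(t_j)),
$$

where $\mathbf x(0^-)=x_0$ and $\nu=u_k\in\mathbb U$ on period $k$. The maps $f,g$ are locally Lipschitz, and the flow $\Phi_t(x,u)$ of $f$ exists for all $t\ge0$. The *samples* of a run are $x_k=\mathbf x(k^-)$.

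A *controller* chooses $u_k$ as an arbitrary function of $k$ and of the impulse times smaller than $k$. This information determines the past states, so state feedback is included. In [5] a jump is recorded as a separate transition, whereas we record only the samples.

The positive results use the following assumption. Part (i) is the stability hypothesis of [5], integrated along the flow and restricted to equal inputs.

**Assumption 2.**

(i) There are a function $V$, class $\mathcal K_\infty$ functions $\underline\alpha,\overline\alpha$, and constants $\kappa_c\in\mathbb R$, $\kappa_d>0$ such that, for all $x,\hat x,u$ and $t\ge 0$,

$$
\underline\alpha(\|x-\hat x\|)\le V(x,\hat x)\le\overline\alpha(\|x-\hat x\|),
$$

$$
V(\Phi_t(x,u),\Phi_t(\hat x,u))\le e^{-\kappa_ct}V(x,\hat x),\qquad V(g(x,u),g(\hat x,u))\le\kappa_dV(x,\hat x).
$$

Moreover, $\ln\kappa_d-\kappa_cd<0$ for $d\in\{\min D,\max D\}$.

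(ii) There is $R$ such that $\|x_k-x_0\|\le R$ on every run. The data $x_0,\Phi,g,\underline\alpha,\overline\alpha,\kappa_c,\kappa_d$ are computable in the sense of computable analysis.

## 3. Approximate Synthesis and Timing Games

Specifications are LTL formulas whose atoms are closed rational half-spaces. They are evaluated on $(x_k)_{k\in\mathbb N}$.

**Definition 3.** A sequence *$\varepsilon$-satisfies* $\varphi$ if every sequence within uniform distance $\varepsilon$ of it satisfies $\varphi$. The formula is *$\varepsilon$-enforceable* if, under some controller, the samples of every run $\varepsilon$-satisfy it. An algorithm *solves approximate synthesis* for $\Sigma$ if, given $\varphi$ and a rational $\varepsilon>0$, it always halts and answers

- "yes" if $\varphi$ is $\varepsilon$-enforceable;
- "no" if $\varphi$ is not $0$-enforceable.

Either answer is allowed in the remaining case.

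We first eliminate the continuous state. For $q\in\mathbb N_{\ge1}$, put $\sigma_k=\lfloor q\operatorname{fr}(t_j)\rfloor$ if period $k$ contains an impulse $t_j$, and $\sigma_k=\bot$ otherwise. A period contains at most one impulse because $D\subset[1,\infty)$.

**Lemma 4.** *Let Assumption 2 hold. From $\varphi$ and $\varepsilon$ one can compute $q$ and a deterministic parity automaton $\mathcal A$ reading $(u_k,\sigma_k)_{k\in\mathbb N}$ such that, on every run,*

$$
(x_k)\ \varepsilon\text{-satisfies }\varphi\ \Longrightarrow\ \mathcal A\text{ accepts}\ \Longrightarrow\ (x_k)\text{ satisfies }\varphi .
$$

*The integer $q$ may be replaced by any of its multiples.*

*Proof.* Let $\bar d=\max D$ and $\gamma=\max_{d\in D}(\ln\kappa_d-\kappa_cd)$. The expression is affine in $d$, so $\gamma<0$. A window of $N>\bar d$ periods consists of at least $N/\bar d-2$ complete dwell intervals, one further jump, and two flows of length at most $\bar d$. For two solutions with the same inputs and impulses, $V$ is therefore multiplied over the window by at most $Ce^{\gamma N/\bar d}$, where $C=\max\{1,\kappa_d\}e^{2|\kappa_c|\bar d-2\gamma}$. Hence we can compute $N$ such that replacing $x_{k-N}$ by $x_0$ changes $x_k$ by at most $\varepsilon/4$.

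Consider at most $N$ periods, and fix the inputs and the periods that contain an impulse. The state reached from $x_0$ is a computable function of the phases, defined on a compact cube. It therefore has a computable modulus of continuity. So we can compute $q$ and a finite table that assigns to the last $\min\{k,N\}$ letters before time $k$ a rational point $\hat x_k$ with $\|x_k-\hat x_k\|\le\varepsilon/2$.

Let $\mathcal A$ accept if $(\hat x_k)$ $(\varepsilon/2)$-satisfies $\varphi$. This condition is effectively $\omega$-regular, since the truth assignments of the atoms occurring within $\varepsilon/2$ of a table entry are computable. Both implications follow from the triangle inequality. ∎

Between two impulses, a controller learns only that no impulse has occurred. It may therefore choose its inputs up to the next impulse in advance. This gives the following game.

**Definition 5.** The *timing game* has positions $(p,\theta)\in P\times[0,1)$. Here $\theta$ is the phase of the latest impulse. The component $p$ records the state of $\mathcal A$ after the period of that impulse, and the largest priority seen since the preceding impulse. The latter is the priority of the position.

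The controller chooses $w\in W=\mathbb U^{\lceil\bar d\rceil}$, the environment chooses $t\in\theta+D$, and the play moves to

$$
\big(\delta(p,w,\lfloor qt\rfloor),\ \operatorname{fr}(t)\big).
$$

The map $\delta$ runs $\mathcal A$ through the next $\lfloor t\rfloor$ periods, with inputs taken from $w$.

Let $\operatorname{Pre}_w(Z)$ be the set of positions all of whose $w$-successors lie in $Z$, and let $\operatorname{Pre}(Z)=\bigcup_w\operatorname{Pre}_w(Z)$. Let $X_i$ be the set of positions of priority $i\in\{0,\dots,2m\}$. On any arena, finite or not, the winning region of the controller is [17]

$$
\mathrm{Win}=\nu Z_{2m}.\,\mu Z_{2m-1}\cdots\mu Z_1.\,\nu Z_0.\ \bigcup_i\big(X_i\cap\operatorname{Pre}(Z_i)\big), \tag{1}
$$

where $\mu$ and $\nu$ denote least and greatest fixed points.

The first position is determined by $u_0$ and $t_0$. By Lemma 4, approximate synthesis is solved by answering "yes" exactly when, for some $u_0$, this position lies in $\mathrm{Win}$ for every $t_0\in\Theta$.

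## 4. Construction of Symbolic Models and Decision Procedures

A *fibre* of $Z\subseteq P\times[0,1)$ is a set $\{\theta:(p,\theta)\in Z\}$. Let $\mathcal C_K$ be the class of sets whose fibres each have at most $K$ connected components. For $Z\in\mathcal C_K$, let $\partial Z$ be the set of endpoints of all these components. The next lemma is used to show that the evaluation of (1) terminates.

**Lemma 6.** *Let $(Z_n)$ be a monotone sequence in $\mathcal C_K$. Suppose there are finite sets $E,F\subset\mathbb R$ with $\partial Z_{n+1}\subseteq E\cup(\partial Z_n+F)$ for all $n$. Then $(Z_n)$ is eventually constant.*

*Proof.* The lists of endpoints have bounded length, so they converge along a subsequence. Let $Y$ be the finite set consisting of their limits and of $E$.

Let $J$ be a compact interval disjoint from $Y$. Each fibre of a late term of the subsequence either contains $J$ or misses it. By monotonicity, the same holds for every late term of the whole sequence. Hence, for every $\eta>0$, the set $\partial Z_n$ eventually lies within $\eta$ of $Y$.

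Choose $\eta$ so that distinct points of $Y\cup(Y+F)$ are more than $2\eta$ apart. For all $n$ beyond some $n_0$, each $e\in\partial Z_n$ is then uniquely of the form $y+s$ with $y\in Y$ and $|s|\le\eta$. Call $s$ its offset.

A point $y'+s'$ of $\partial Z_{n+1}$ either lies in $E$, and then $s'=0$, or equals $y+s+c$ with $y+s\in\partial Z_n$ and $c\in F$. In the second case $|y'-(y+c)|\le2\eta$, so $y'=y+c$ and $s'=s$. No new nonzero offset ever appears, so all endpoints lie in one finite set. The sequence thus takes finitely many values, and it is monotone. ∎

**Theorem 7.** *Let Assumption 2 hold, and let $D$ be a finite union of closed intervals of positive length with algebraic endpoints. Then approximate synthesis is solvable, for either start. One can moreover compute a finite partition of $[0,1)$ into intervals, depending on $\varphi$ and $\varepsilon$, such that the induced finite game has the same winning region as the timing game. When the answer is "yes", a finite-state controller enforcing $\varphi$ can be computed.*

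*Proof.* We bound the number of components, then control their endpoints, and finally construct the partition.

Let $\ell$ be the smallest length of the intervals forming $D$. Fix $p$, $w$ and an arbitrary set $Z$. Let $B$ be the set of $t\in[1,\lceil\bar d\rceil+1)$ with $(\delta(p,w,\lfloor qt\rfloor),\operatorname{fr}(t))\notin Z$. Then $(p,\theta)\notin\operatorname{Pre}_w(Z)$ if and only if $\theta\in B-D$.

Each component of $B-D$ has length at least $\ell$, so at most $1/\ell+2$ components meet $[0,1)$. Hence $\operatorname{Pre}(Z)\in\mathcal C_K$ for $K=|W|(\lceil1/\ell\rceil+3)$. Each $p$ has a single priority, so the union in (1) also lies in $\mathcal C_K$, whatever its arguments. The same is then true of each fixed-point subexpression of (1).

Describe a member of $\mathcal C_K$ by its endpoints and its *type*. The type lists the number of components in each fibre and which endpoints are included, so there are finitely many types. Consider first-order formulas over $\mathbb R$ with atoms

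$$
z<z'+c,\qquad z<c,\qquad z>c,
$$

where $c$ is a real constant. For each type, membership of $(p,\theta)$ in $\operatorname{Pre}(Z)$ is given by such a formula in $\theta$ and the endpoints of $Z$. To see this, split into cases according to $\lfloor qt\rfloor$.

The same holds, by induction, for each fixed-point subexpression of (1). Indeed, its value is the least or greatest fixed point *within* $\mathcal C_K$, and this can be expressed by quantifying over types and endpoints. Fourier–Motzkin elimination removes all quantifiers and preserves the form of the atoms.

Now let $\Psi(Z)$ be the body of one of the fixed points in (1), with the outer variables fixed in $\mathcal C_K$. The quantifier-free formulas provide finite sets $E,F$, independent of $Z\in\mathcal C_K$, such that

$$
\partial\Psi(Z)\subseteq E\cup(\partial Z+F).
$$

By Lemma 6, iterating $\Psi$ from the empty or the full set reaches a fixed point in finitely many steps. By induction from the innermost loop, the usual nested evaluation of (1) terminates. It manipulates only finite unions of intervals with algebraic endpoints, so it is effective.

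Partition $[0,1)$ into finitely many intervals, refining the intervals $[i/q,(i+1)/q)$ and the fibres of all sets $Z$ and $\operatorname{Pre}_w(Z)$ met in this evaluation. Form a finite game on the pairs $(p,J)$, with $J$ a cell. It has a $w$-transition between two pairs whenever some of their members have one. Evaluating (1) in this game produces the same sets, and hence the region $\mathrm{Win}$.

Every concrete play projects to a play of the finite game. A positional winning strategy of that game therefore gives a finite-state controller. It reads only whether an impulse has occurred, and the cell containing its phase. ∎

For finite $D$ the bound on the number of components is lost. Decidability survives if only one irrational number is involved.

**Theorem 8.** *Let Assumption 2 hold, and let $D$ be a finite subset of $\mathbb Q+\mathbb Q\omega$, with $\omega$ real algebraic. Then approximate synthesis is solvable, for either start.*

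*Proof.* We may assume that $\omega$ is irrational. After replacing $q$ by a multiple, every $d\in D$ has the form $(a+b\xi)/q$, with $a,b\in\mathbb Z$ and one fixed algebraic irrational $\xi$. Put

$$
h_i=qt_0+i\xi,\qquad s_i=\lfloor h_{i+1}\rfloor-\lfloor h_i\rfloor\qquad(i\in\mathbb Z).
$$

Each reachable position can be coded by $(p,\lfloor q\theta\rfloor,i)$, where $\operatorname{fr}(q\theta)=\operatorname{fr}(h_i)$. The dwell time $(a+b\xi)/q$ changes $i$ to $i+b$ and gives

$$
\lfloor qt\rfloor=\lfloor q\theta\rfloor+a+\lfloor h_{i+b}\rfloor-\lfloor h_i\rfloor .
$$

A move is thus determined by boundedly many letters of $s$ near $i$. By (1), winning from a position with $i=0$ is an MSO property of $(\mathbb Z,<,0,s)$, given by a formula that does not depend on $t_0$.

By the composition theorem [18], an MSO property of an ordered sum is a computable Boolean combination of MSO properties of the two summands. So we need only run finitely many parity automata on $s_0s_1\cdots$ and on $s_{-1}s_{-2}\cdots$. Both words are Sturmian, hence uniformly recurrent. Their set $\mathcal L$ of factors is decidable and independent of $t_0$.

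Semënov's theorem [15], as stated in [19, Section 2.3], provides an algorithm with the following property. Given oracles for the letters and the recurrence function of a uniformly recurrent word, it decides whether a given deterministic automaton accepts that word.

All infinite words with factors in $\mathcal L$ have the same computable recurrence function, and they form a compact set. By König's lemma, the algorithm reads a bounded prefix of each of them. We find a bound $N$ by running it for $N$ steps on all words of $\mathcal L$ of length $N$, for $N=1,2,\dots$, until all runs halt.

For each $u_0$, whether the first position is winning therefore depends only on $\lfloor qt_0\rfloor$ and $s_{-N},\dots,s_{N-1}$. These are step functions of $t_0$ with computable algebraic breakpoints, so all $t_0\in\Theta$ can be checked. ∎

## 5. Case study: An undecidable storage-delivery process

The model in [5] is $\dot{\mathbf x}=a\mathbf x+c\nu$, with jumps $\mathbf x(t_j)=b\mathbf x(t_j^-)+d\nu(t_j)$. We take

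$$
\dot{\mathbf x}(t)=-\mathbf x(t),\qquad \mathbf x(t_j)=\nu(t_j),\qquad \mathbb U=\{-1,1\},\qquad x_0=0. \tag{2}
$$

Assumption 2 holds for every $D$, with $V=|x-\hat x|$, $\kappa_c=1$, $\kappa_d=1/2$ and $R=1$.

Fix an integer $r\ge2$. The polynomial $y^3-y^2-ry+1$ is positive at $1/(r+1)$ and negative at $1/r$. Let $\lambda$ be a root between these two points. The polynomial does not vanish at $\pm1$, so it is irreducible over $\mathbb Q$. Define

$$
d_1=3+\lambda,\qquad d_2=6+\lambda^2-\lambda,\qquad d_3=8-\lambda^2. \tag{3}
$$

Then $1,d_1,d_2$ are rationally independent, and $d_1+d_2+d_3=17$.

For a run with dwell times among (3), the *gap word* is the sequence of their indices. The *count* of a gap is $\lfloor t_j\rfloor-\lfloor t_{j-1}\rfloor$. It is $3$ or $4$ for $d_1$, $5$ or $6$ for $d_2$, and $7$ or $8$ for $d_3$. The counts therefore determine the gap word. The *reply* at $t_j$ is $1$ if $\nu(t_j)=1$, and $2$ otherwise.

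We need three lemmas. The first shows that counts and replies can be read from perturbed samples.

**Lemma 9.** *Let $(x_k)$ be the samples of such a run, and let $|x'_k-x_k|\le1/20$ for all $k$. Then period $k$ contains an impulse if and only if $|x'_k|<1/5\le|x'_{k+1}|$. In that case $x'_{k+1}$ has the sign of $u_k$.*

*Proof.* Suppose period $k$ contains an impulse. Any earlier impulse precedes $k-2$, so $|x_k|<e^{-2}<3/20$. Also $u_kx_{k+1}\ge e^{-1}>1/4$. This gives both inequalities and the sign.

If period $k$ contains no impulse and $|x'_k|<1/5$, then $|x'_{k+1}|<1/(4e)+1/20<1/5$. ∎

The second lemma is the key step. A *test* is an infinite concatenation of the blocks $(3)$, $(5,4)$ and $(6,4)$. It has *type* $1$ if it begins with $3$, and type $2$ otherwise. A time $t$ *admits* a type if some sequence of dwell times $d_1,d_2$, started at $t$, has as its counts a test of that type.

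**Lemma 10.** *A time $t$ admits both types if and only if $t\in\mathbb Z$.*

*Proof.* Let $I=[0,\lambda)$, and define $S:[0,1)\to[0,1)$ by

$$
S(y)=\begin{cases}y-\lambda,& y\notin I,\\ \operatorname{fr}(y-\lambda^2),& y\in I.\end{cases}
$$

This is a mirror image of a self-similar map from [12]. We prove the properties that we need.

A gap $d_1$ has count $4$ exactly when it ends at a phase in $I$. So the block $(3)$ leads from phase $y$ to phase $y'$ if and only if $y'\notin I$ and $S(y')=y$. Since $d_2+d_1=9+\lambda^2$, one of the other two blocks leads from $y$ to $y'$ if and only if $y'\in I$ and $S(y')=y$.

Tests from $y$ therefore correspond to infinite backward $S$-orbits of $y$. The type records the branch that contains the first preimage, and each branch is injective. Let $\Delta$ be the set of points having two infinite backward orbits with different first preimages. We must show that $\Delta=\{0\}$.

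Let $\tilde S$ be the first-return map of $S$ to $I$. It applies the second branch once and then reduces modulo $\lambda$. On $[\lambda^2,\lambda)$ this gives $y-\lambda^2$. On $[0,\lambda^2)$, the identity $1-\lambda^2=r\lambda-\lambda^3$ gives $(y-\lambda^3)\bmod\lambda$. Hence

$$
\tilde S(\lambda y)=\lambda S(y)\qquad(0\le y<1). \tag{4}
$$

The two branches of $S$ have images $[0,1-\lambda)$ and $[0,\lambda-\lambda^2)\cup[1-\lambda^2,1)$. These overlap only inside $I$, so $\Delta\subseteq I$.

Let $y\in\Delta$. Each of its two backward orbits visits $I$ infinitely often, because a backward step along the first branch adds $\lambda$. Recording these visits gives two infinite backward $\tilde S$-orbits of $y$. Their first preimages differ, because a point of $I$ determines its whole $S$-path up to its return. By (4), $y/\lambda\in\Delta$. Repeating the argument gives $y/\lambda^n<1$ for every $n$, so $y=0$.

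Conversely, $S(\lambda^3)=r\lambda$ and $S^{r-1}(r\lambda)=\lambda$. By (4), if $S$ takes $y$ to $y'$ in a positive number of steps, it also takes $\lambda y$ to $\lambda y'$ in a positive number of steps. Hence it takes $\lambda^{n+2}$ to $\lambda^n$ for every $n\ge1$. Both $\lambda$ and $\lambda^2$ therefore have infinite backward orbits. Since $S(\lambda)=S(\lambda^2)=0$, we get $0\in\Delta$. ∎

The third lemma puts the halting problem in a convenient form. A *rule system* has a finite alphabet $A$, a symbol $o\in A$, and finitely many rules $(a;a_1,a_2)$. The *head* $a$ lies in $A\setminus\{o\}$. The *premises* $a_1,a_2$ lie in $A\cup\{*\}$ and are not both $*$.

The system defines the least sets $L_a\subseteq\mathbb Z^2$ such that $0\in L_o$ and, for each rule,

$$
z-e_i\in L_{a_i}\ \text{ for every } i \text{ with } a_i\ne *\quad\Longrightarrow\quad z\in L_a. \tag{5}
$$

All these sets lie in $\mathbb N^2$, and $L_o=\{0\}$.

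**Lemma 11.** *From a Turing machine $\mathcal M$ one can compute a rule system and a symbol $h\ne o$ such that $L_h\neq\emptyset$ if and only if $\mathcal M$ halts on the blank tape.*

*Proof.* The computation of $\mathcal M$ is the evolution of a radius-one cellular automaton from a single non-blank cell. Split each step in two: first store adjacent pairs of cells, then apply the local rule. This gives an alphabet $A'$ with a blank $\sqcup$, a seed $b_0$, a halting symbol $h$, and a map $G:A'\times A'\to A'$ with the following property. Put blanks on the two axes, and set

$$
c(1,1)=b_0,\qquad c(z)=G\big(c(z-e_1),c(z-e_2)\big)\quad\text{for all other } z\in\mathbb N_{\ge1}^2 .
$$

Then $c$ takes the value $h$ if and only if $\mathcal M$ halts. The antidiagonals of $c$ are the successive configurations.

Add symbols $o,\chi_1,\chi_2$ and the rules $(\chi_1;o,*)$, $(\chi_1;\chi_1,*)$, $(\chi_2;*,o)$, $(\chi_2;*,\chi_2)$. They give $L_{\chi_i}=\mathbb N_{\ge1}e_i$. Add also $(b_0;\chi_2,\chi_1)$ and, for $a,b\in A'$, the rules

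$$
(G(a,b);a,b),\qquad (G(\sqcup,b);\chi_2,b),\qquad (G(a,\sqcup);a,\chi_1).
$$

Induction on $z_1+z_2$ gives $L_a=\{z\in\mathbb N_{\ge1}^2:c(z)=a\}$ for all $a\in A'$. ∎

We can now state the main result.

**Theorem 12.** *Consider system (2), either with $D=\{d_1,d_2\}$ and free start, or with $D=\{d_1,d_2,d_3\}$ and synchronous start. From a Turing machine $\mathcal M$ one can compute an LTL formula $\varphi$, over the atoms $x\ge1/5$ and $x\le-1/5$, such that:*

*(i) if $\mathcal M$ does not halt on the blank tape, then $\varphi$ is $(1/20)$-enforceable;*

*(ii) if it halts, then every controller has a run whose samples $(1/20)$-satisfy $\neg\varphi$.*

*In particular, no algorithm solves approximate synthesis for either system.*

*Proof.* The environment will use the order of its dwell times to present a derivation of $L_h\ne\emptyset$, in the rule system of Lemma 11. The replies of the controller select the premises to be justified. The phase stores the current point of $\mathbb Z^2$, and Lemma 10 checks that the derivation ends at the origin.

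**The formula.** The *messages* are the rules together with one message *stop*, whose head is $o$. Number them $1,\dots,M$. The *code* of message $m$ is the gap word

$$
\langle m\rangle=2\,2\,1^m\,2\,1^{M+1-m},
$$

where exponents denote repetition. All codes have $M+4$ letters and the same duration $\Lambda=(M+1)d_1+3d_2$. A code is determined by its first $M+3$ letters.

For a rule $(a;a_1,a_2)$, a reply $\beta$ *selects* the index $\beta$ if $a_\beta\ne*$, and the other index otherwise. A run has a *certificate* if its gap word has a suffix

$$
\langle m_0\rangle\, i_0\,\langle m_1\rangle\, i_1\cdots i_{l-1}\,\langle m_l\rangle\, w
$$

with the following properties.

- (C1) The messages $m_0,\dots,m_{l-1}$ are rules, $m_0$ has head $h$, and $m_l$ is stop.
- (C2) For $j<l$, the reply at the impulse ending $\langle m_j\rangle$ selects $i_j$, and the head of $m_{j+1}$ is premise number $i_j$ of $m_j$.
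- (C3) The counts of $w$ form a test, whose type is the reply at the impulse ending $\langle m_l\rangle$.

In a word $\langle m\rangle i\langle m'\rangle$, the factor $221$ occurs only at the beginnings of the two codes. So a certificate exists if and only if there are impulses $t<t'$ such that:

- a code with head $h$ begins at $t$;
- every code beginning in $[t,t')$ is that of a rule, and is followed by a gap and a code as prescribed in (C2);
- the stop code begins at $t'$ and is followed by a word as in (C3).

Being a test is also a local condition. It says that all counts lie in $\{3,4,5,6\}$, and that a count is $4$ exactly when it follows a $5$ or a $6$ within the word.

By Lemma 9, the existence of a certificate is therefore expressed by a first-order sentence over $(\mathbb N,<)$ with the two atoms as predicates. This sentence has the correct truth value on every sequence within $1/20$ of the samples. By Kamp's theorem, in the effective form of [20], every such sentence translates into LTL. Let $\varphi$ express that there is no certificate.

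**Sites.** Put $v_i=\Lambda+d_i$ for $i=1,2$. A time $t$ has *site* $z\in\mathbb Z^2$ if

$$
t+\Lambda+z_1v_1+z_2v_2\in\mathbb Z .
$$

The coefficient vectors of $v_1,v_2$ in terms of $d_1,d_2$ are $(M+2,3)$ and $(M+1,4)$, with determinant $M+5\neq0$. So $1,v_1,v_2$ are rationally independent, and a time has at most one site. Furthermore,

$$
t\text{ has site }z\iff t+v_i\text{ has site }z-e_i,\qquad\quad t\text{ has site }0\iff t+\Lambda\in\mathbb Z. \tag{6}
$$

Call a code with head $a$, beginning at $t$, *true* if $t$ has a site in $L_a$, and *false* otherwise.

**Proof of (i).** Here $L_h=\emptyset$. After each impulse, the controller checks whether the last $M+3$ gaps are the beginning of a code. If so, it knows the message and the starting time $t$. If that code is false, the controller chooses its next reply as follows.

- Suppose the message is a rule $(a;a_1,a_2)$. By (5) and (6), there is $i$ with $a_i\ne*$ such that $t+v_i$ has no site in $L_{a_i}$. If $t$ has no site at all, any $i$ with $a_i\ne *$ will do. The reply is $i$.
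- Suppose the message is stop. Then $t+\Lambda\notin\mathbb Z$ by (6). By Lemma 10, some type is not admitted by $t+\Lambda$. The reply is that type.

The controller holds the corresponding input from the next sampling instant through the period of the next impulse. This is possible because all gaps exceed $3$. In all other situations it applies the input $1$.

Suppose that some run had a certificate. Its first code is false, because $L_h=\emptyset$. By (C2) and the choice of replies, each following code is false too. So the stop code is false, and the reply makes (C3) impossible. Hence no run has a certificate, and all runs $(1/20)$-satisfy $\varphi$.

**Proof of (ii).** Fix a controller and a point $z\in L_h$. The environment first produces an impulse with site $z$. With free start, it chooses $t_0=\operatorname{fr}(-\Lambda-z_1v_1-z_2v_2)$. With synchronous start, the relation $d_1+d_2+d_3=17$ shows that sums of dwell times cover $\mathbb Zd_1+\mathbb Zd_2$ modulo $1$. A suitable finite sequence of gaps therefore reaches this phase.

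Suppose that the current impulse has a site $z\in L_a$ with $a\ne o$; initially $a=h$. By the minimality of the sets $L_a$, some rule with head $a$ has all its premises satisfied at $z$. The environment produces the code of this rule, observes the reply, and appends the selected gap $i$. By (6), the new impulse has site $z-e_i\in L_{a_i}$.

The sum $z_1+z_2$ decreases at each step and stays nonnegative. So the symbol $o$ is eventually reached, necessarily at site $0$. The environment then produces the stop code, which ends at an integer time. By Lemma 10, it can continue with a test of whichever type the controller replies. The run has a certificate, so its samples $(1/20)$-satisfy $\neg\varphi$. ∎

**Remark 13.** The machines that do not halt cannot be enumerated. So there is not even a procedure that succeeds on every $(1/20)$-enforceable formula and only on $0$-enforceable ones. In particular, no computable sequence of sound finite abstractions of these systems eventually yields a controller for every $(1/20)$-enforceable formula. This holds even if the abstractions may depend on the formula. ◇

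**Remark 14.** The special coefficients in (2) are not essential. Let $(a,b,c,d)$ be close enough to $(-1,0,0,1)$. Under the same inputs and impulses, the samples then stay within $1/40$ of those of (2). Indeed, the states are bounded, each jump nearly resets them, and each flow lasts less than $8$. Theorem 12 therefore holds on an open set of plant parameters, with margin $1/40$. ◇

**Remark 15.** The numbers in (3) lie within $1/r$ of $3$, $6$ and $8$. Undecidable instances thus accumulate at integer dwell times, for which Theorem 8 applies. On the other hand, widening each $d_i$ to an arbitrarily short interval with distinct algebraic endpoints restores decidability, by Theorem 7. A margin on the state is therefore not a substitute for uncertainty in the timing. ◇

## 6. Conclusion

Incremental stability and a finite set of dwell times do not suffice for approximate LTL synthesis. The problem is undecidable for a scalar contracting plant with two dwell times and free start, or with three dwell times and synchronous start. Under Assumption 2 and with algebraic timing data, it is decidable if the dwell times form finitely many intervals of positive length, or a finite subset of $\mathbb Q+\mathbb Q\omega$.

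We have not settled the case of two dwell times with synchronous start, nor classified all finite sets of dwell times. The formulas in Theorem 12 are not safety properties, and the corresponding question for safety remains open.
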